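\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Singular Configurations of Distance and Bearing Frameworks in $\mathsf{SE}(3)$: An Exact Codimension Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distance and bearing rigidity matrix of a team of robots describes the internal forces of a rigid cooperative grasp, provided that its rank is $6N-6$. This paper determines the codimension of the set of configurations where this fails, for $N$ agents at distinct positions and any undirected graph. Let $s$ be the surplus in the body-hinge count of the graph, and $\kappa$ the least number of agents incident to an edge cut. If $s<0$, every configuration is singular. Otherwise the codimension is $\min\{s+1,2\kappa-4\}$, unless a block of the graph is a four-cycle, in which case it is one. For directed graphs with $\kappa\geq5$, the codimension is $2\kappa-4$. The formula refines the three-dimensional molecular theorem of Katoh and Tanigawa, which decides whether the codimension is positive. It also characterizes the undirected graphs for which any two rigid configurations can be joined without loss of rigidity.
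\end{abstract}

\begin{IEEEkeywords}
Cooperative manipulation, infinitesimal rigidity, distance and bearing rigidity, singularities, molecular frameworks.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{igidity} theory explains when relative measurements fix the shape of a multi-robot team, and it underlies much of formation control \cite{oh}. Verginis, Zelazo and Dimarogonas \cite{vzd} brought it to cooperative manipulation. They introduced distance and bearing (D\&B) frameworks in $\mathsf{SE}(3)$ and showed that the rows of the D\&B rigidity matrix of the complete graph span the internal forces of a rigid grasp. Their analysis excludes the degenerate configurations where this matrix loses rank, and they give the alignment of all agents as an example.

For the complete graph, alignment is the only degeneracy, and it requires $2N-4$ coincidences. A sparser graph needs fewer measurements, but may fail much more easily. This paper asks \emph{how many coincidences a given graph needs in order to fail}, that is, what the codimension of its singular set is. This number decides, for instance, whether singularities are walls that a regrasping maneuver or a rigidity maintenance law \cite{zelazo} cannot get around.

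Earlier work is of two kinds. The first concerns generic configurations. An undirected D\&B framework turns out to be a molecular framework, whose generic rigidity was characterized by Katoh and Tanigawa \cite{kt}, settling a conjecture of Tay and Whiteley \cite{tw}. Jackson, Jord\'an and Vill\'anyi \cite{jjv} proved that $5$-connected graphs covered by copies of $K_5$ are generically globally rigid in $\R^3$, and a characterization of generic bar-joint rigidity in $\R^3$ appeared in \cite{graver}. For the singular set, such results only say that the codimension is positive. The second kind concerns singularities of particular structures. It includes the pure condition of an isostatic framework \cite{ww}, hinged chains and cycles \cite{borcea}, the distance to a singularity \cite{nawratil}, and the analysis of bearing formations through equivalent mechanisms \cite{briot}. We know of no earlier formula for the codimension in overbraced D\&B or molecular frameworks. Counting equations does not give it: the singular set of the complete graph is far larger than such a count predicts.

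The contribution of this paper is twofold. Firstly, for agents at distinct positions, we compute the codimension for every undirected graph, and for every directed graph whose cuts involve at least five agents. The answer is governed by two mechanisms, a nearly tight constraint count and the alignment of a cut, with four-cycle blocks as the only exception. Secondly, we characterize the undirected graphs whose rigid configurations form a nonempty connected set. Apart from the same exception, the condition is the ``highly tree-connected'' condition used for global rigidity in \cite{cjw}.

Our proofs do not assume the molecular theorem. From \cite{kt} we borrow the idea of reducing two adjacent vertices of degree two, and the calculus of partitions is that of \cite{kt,brick}. Bounding contributions along an ordering is familiar from \cite{jjv}. We also recall, but could not consult, a 2026 preprint of Zheng on body-pin rigidity that bounds stress dimension by codimension for sparse bar frameworks. Corollary~\ref{cor:rank} is an inequality of that type.

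Section~\ref{sec:pre} fixes notation and Section~\ref{sec:model} defines the singular set. Section~\ref{sec:link} develops the reductions on which the main results of Section~\ref{sec:main} rest. Sections~\ref{sec:disc} and~\ref{sec:ex} contain comments and examples, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Multigraphs have no loops. A \emph{quotient} is obtained by identifying vertices and deleting loops. A \emph{block} is a maximal connected subgraph without a cut vertex. If $e_H(P)$ edges of $H$ join different parts of a vertex partition $P$, we set
\begin{align*}
\sigma_H(P)&\coloneqq5e_H(P)-6(|P|-1),\\
s(H)&\coloneqq\min_{|P|\geq2}\sigma_H(P),\qquad \df(H)\coloneqq\max\{0,-s(H)\},
\end{align*}
with $s=+\infty$ for a single vertex. Note that $s(H)\geq0$ forces $2$-edge-connectivity. We use three properties.

1) Passing to a quotient does not decrease $s$.

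2) For a vertex set $X$, let $P\vee X$ merge the parts of $P$ that meet $X$. Counting edges and parts gives
\[
\sigma_H(P)\geq\sigma_{H[X]}(P|_X)+\sigma_H(P\vee X),
\]
and so $\df(H)\leq\df(H[X])+\df(H/X)$.

3) If $A,B$ are adjacent in $H'$ and $H'/\{A,B\}$ is a quotient of $H$, then $\df(H')\leq\df(H)+1$. This follows from 1) and 2).

A point of $\R\mathbb{P}^3\supset\R^3$ is represented by the vector of $\R^4$ whose last nonzero entry is $1$. A \emph{twist}, i.e., a rigid velocity field, is identified with a bivector $W\in\Lambda^2\R^4$, so that it vanishes at $y$ if and only if $W\wedge y=0$ \cite{crapo}. If $W\neq0$, these points form a line, the \emph{axis} of $W$, when $W\wedge W=0$, and there are none otherwise. The twists vanishing at one point, at two points, or at three non-collinear points form spaces of dimension $3$, $1$, and $0$, respectively.

For finite lists of reals, $\td(X|Y)$ is the transcendence degree of $\mathbb{Q}(X,Y)$ over $\mathbb{Q}(Y)$. The dimension of a semialgebraic set defined over $\mathbb{Q}(Y)$ is the maximum of $\td(X|Y)$ over its points $X$ (see \cite[Ch.~2]{bcr} for dimension theory). For a list $p$ of $n$ points, let
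\[
c(p)\coloneqq3n-\td(p).
\]
We call $p$ \emph{generic} if $c(p)=0$. Deleting a point does not increase $c$. It lowers $c$ by at least $1$ if the point lies on a plane spanned by other points, and by at least $2$ if it lies on a line spanned by other points.

\section{Singular Configurations of D\&B Frameworks}\label{sec:model}

Consider $N\geq2$ agents with poses $(p_i,R_i)\in\mathsf{SE}(3)$, where $p$ belongs to the set $\mathcal{C}_N\subset\R^{3N}$ of configurations with pairwise distinct positions. For every arc $(i,j)$ of a directed graph $\G=(\mathcal{N},\mathcal{E})$, the distance $\|p_j-p_i\|$ and the bearing $R_i^\top(p_j-p_i)/\|p_j-p_i\|$ are constrained. The rigidity matrix $\mathcal{R}_\G$ of \cite{vzd} is the Jacobian of these constraints with respect to the velocities $v_i=(\dot p_i,\omega_i)$. We call $\G$ \emph{undirected} if its arcs come in opposite pairs, and then regard each pair as one edge.

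\begin{definition}
The singular set of $\G$ is $\Sigma_\G\coloneqq\{p\in\mathcal{C}_N:\operatorname{rank}\mathcal{R}_\G<6N-6\}$. The other configurations are called rigid.
\end{definition}

To see that the orientations play no role, let $T_i$ be the twist $y\mapsto\dot p_i+\omega_i\times(y-p_i)$. An arc fixes $R_i^\top(p_j-p_i)$, whose derivative is $R_i^\top(T_j(p_j)-T_i(p_j))$. Hence $\mathcal{R}_\G v=0$ if and only if
\begin{equation}\label{eq:pin}
(T_i-T_j)\wedge p_j=0,\qquad\forall(i,j)\in\mathcal{E}.
\end{equation}
Thus $p\in\Sigma_\G$ if and only if \eqref{eq:pin} has a nonconstant solution. The constant solutions form $\operatorname{range}(G^\top)$, where $G$ is the grasp matrix. Therefore $\Sigma_\G$ is exactly the set of grasps where the relation
\begin{equation}\label{eq:vzd}
\operatorname{null}(G)=\operatorname{range}(\mathcal{R}_\G^\top)
\end{equation}
of \cite[Th.~1]{vzd} fails for $\G$. Its codimension is the minimum of $c(p)$ over $p\in\Sigma_\G$. For an undirected edge, \eqref{eq:pin} reads $T_i-T_j\in\R\,p_i\wedge p_j$. The edge is then a hinge along the line $p_ip_j$, as in the molecular model.

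For $S\subseteq\mathcal{N}$, let $\Gamma(S)$ consist of $S$ and the heads of all arcs with tail in $S$. Define
\[
\partial S\coloneqq\Gamma(S)\cap\Gamma(\mathcal{N}\setminus S),\qquad
\kappa(\G)\coloneqq\min_{\emptyset\neq S\subsetneq\mathcal{N}}|\partial S|.
\]
If $\G$ is undirected, $\partial S$ is the set of endpoints of the edges leaving $S$. When $\partial S$ is collinear, we solve \eqref{eq:pin} by rotating $S$ about that line and fixing the other agents. Consequently,
\begin{equation}\label{eq:up}
\codim\Sigma_\G\leq2\kappa(\G)-4\qquad\text{if }\kappa(\G)\geq2.
\end{equation}

\section{Linkages and Their Reductions}\label{sec:link}

In a singular undirected framework, agents with equal twists act as one body. This motivates the following class, which is closed under the reductions that we need.

\begin{definition}
A linkage $H$ consists of a nonempty finite set of bodies, a list $p$ of $n$ distinct points of $\R\mathbb{P}^3$, called joints, and a set of hinges. Each joint belongs to one body, and a hinge is a pair $ab$ of joints of different bodies $A,B$. A motion assigns twists to the bodies so that $T_A-T_B\in\R\,a\wedge b$ for every hinge. A moving linkage is a linkage with a motion $T$ whose twists are pairwise distinct. Its excess is
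\[
\eps(H)\coloneqq\td(p,T)-3n-6.
\]
\end{definition}

We also regard $H$ as a multigraph on its bodies, and write $c(H)\coloneqq c(p)$. Any motion gives a moving linkage on a quotient, by merging bodies with equal twists. Parallel hinges of a moving linkage (hinges joining the same two bodies) lie on one line, so they contain three collinear joints.

Suppose that a moving linkage has at least two bodies. We \emph{normalize} it by replacing each $T_A$ by $tT_A+T_0$, where $(t,T_0)$ consists of seven new independent transcendentals. Then
\begin{equation}\label{eq:norm}
\eps(H)\geq1-c(H),
\end{equation}
and the same holds for every sublinkage with at least two bodies.

\subsection{Deleting Bodies of Small Degree}

Throughout this subsection $H$ is a moving linkage. The \emph{gain} of an operation $H\mapsto H'$ is $\eps(H')-\eps(H)$. If we delete bodies that carry $k$ joints in total, the gain is $3k$ minus the transcendence degree of the deleted data over the remaining data. Deleted joints that lie on no hinge can only increase the gain, so we ignore them.

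Let a body $U$ of degree two have hinges $au$ and $u'b$, where $u,u'$ are its own joints. We call $U$ an \emph{atom} if $u=u'$, and \emph{split} otherwise. An atom is \emph{straight} if $a,u,b$ are collinear.

\begin{lemma}\label{lem:one}
Deleting a body of degree $0$, $1$, or $2$ gains at least $-6$, $-1$, or $1$, respectively. The gain is at least $2$ for an atom that is not straight, and at least $3$ for a split body with $a\neq b$.
\end{lemma}
\begin{IEEEproof}
Given the joints, the twist of a body of degree $0$ or $1$ depends on $6$ or $1$ parameters. For degree two, write $T_A-T_U=\lambda\,a\wedge u$ and $T_U-T_B=\mu\,u'\wedge b$, with $\lambda\mu\neq0$.

For a straight atom, $u$ lies on the line $ab$, so $(u,\lambda)$ has two parameters. For any other atom, $u$ lies on the axis of $T_A-T_B=(\lambda a-\mu b)\wedge u\neq0$ and determines $\lambda$, which leaves one parameter.

For a split body, $T_U\wedge a$ and $T_U\wedge b$ are known. So $T_U$ has one parameter if $a\neq b$, and three otherwise. The joints $u,u'$ then lie on known axes and add two parameters.
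\end{IEEEproof}

A \emph{chain} is a pair $U,V$ of bodies of degree two with hinges $au$, $u'v$, $v'b$, where $u,u'$ belong to $U$, $v,v'$ belong to $V$, and $a,b$ belong to bodies $A,B\notin\{U,V\}$. We allow $A=B$. Put $L\coloneqq a\wedge b$ and
\begin{equation}\label{eq:W}
W\coloneqq T_A-T_B=\lambda\,a\wedge u+\mu\,u'\wedge v+\nu\,v'\wedge b,
\end{equation}
where $\lambda\mu\nu\neq0$. Adding $U,V$ to a partition as singletons raises $\sigma$ by $3$, so
\begin{equation}\label{eq:chain}
\df(H-U-V)\leq\max\{0,3-s(H)\}.
\end{equation}

\begin{lemma}\label{lem:chain}
If $a\neq b$ and neither $U$ nor $V$ is straight, then one of the following holds for the gain $g$ of deleting the chain.
\begin{enumerate}
\item[(a)] $g\geq3$.
\item[(b)] $g\geq2$, exactly one of $U,V$ is an atom, and $W$ vanishes at $a$ or at $b$.
\item[(c)] $g\geq2$, both are atoms, $W\notin\R L$, and $W$ has an axis that lies in a common plane with $a,b,u,v$.
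\item[(d)] $g\geq1$, both are atoms, and $W\in\R L$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We delete $V$ first and then $U$. The second step gains at least $-1$, plus one for each independent condition on $\lambda$ and the joints of $U$. By \eqref{eq:W},
\begin{equation}\label{eq:cond}
(W-\lambda\,a\wedge u)\wedge u'\wedge b=0.
\end{equation}

Suppose that one body is split. By symmetry let it be $V$, so that the first step gains $3$. If $U$ is split, then either $a,u,u',b$ are coplanar or \eqref{eq:cond} determines $\lambda$, and (a) holds. If $U$ is an atom, \eqref{eq:cond} confines $u$ to a plane unless $W\wedge b=0$. This gives (a) or (b).

If both are atoms, the first step gains $2$. The twist $W-\lambda\,a\wedge u$ vanishes at $v$, so
\[
W\wedge b\wedge u=0,\qquad W\wedge W=2\lambda\,W\wedge a\wedge u.
\]
If $W\wedge W\neq0$, these confine $u$ to a plane and determine $\lambda$, giving (a). Otherwise $u$ is annihilated by the two linear forms $W\wedge a$ and $W\wedge b$. They have rank two if $W\wedge L\neq0$, giving (a), and rank zero if $W\in\R L$, giving (d). In the remaining case they define the plane spanned by the axis of $W$ and the line $ab$. This plane contains $u$, and by symmetry $v$, giving (c).
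\end{IEEEproof}

When the gain is too small, we replace the deleted bodies by one of two operations.

\emph{Shortcut.} Suppose that a straight atom or a chain joins $A\neq B$, and that $T_A-T_B\in\R\,a\wedge b$ (which is automatic for a straight atom). Delete it, and add the hinge $ab$ unless $A,B$ are already adjacent. The gain is that of the deletion. By property 3), $\df$ rises by at most $1$. If the hinge is added, the new graph is a quotient of $H$.

\emph{Shortening.} Suppose that (b) or (c) holds and $W\notin\R L$. Then $A\neq B$, and the axis of $W$ meets the line $ab$ in one point. Choose $y$ on this axis, transcendental over all the data, and write
\[
W=\alpha\,a\wedge y+\beta\,b\wedge y.
\]
If $\alpha\beta\neq0$, replace the chain by an atom with hinges $ay,yb$ and twist $T_A-\alpha\,a\wedge y$. Together with the old data this twist determines $y$, so it differs from all old twists. If $\alpha=0$, replace the chain by the hinge $yb$, with $y$ a new joint of $A$, and symmetrically if $\beta=0$. The deletion gains at least $2$ and the insertion loses at most $2$. Hence the new moving linkage $H'$ satisfies $\eps(H')\geq\eps(H)$. As a graph, $H$ is a subdivision of $H'$, so $H'$ is a quotient of $H$.

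\subsection{Multigraphs Without Chains}

Call $H$ \emph{reduced} if its minimum degree is at least two, and every vertex of degree two has two distinct neighbors, both of degree at least three. Let $H^\circ$ be obtained by replacing each vertex of degree two by a \emph{long} edge between its neighbors. Then $H^\circ$ has minimum degree at least three. Let $d(X)$ count the edges of $H^\circ$ leaving $X$. A \emph{core} is an inclusion-minimal nonempty vertex set $K$ of $H^\circ$ with $d(K)\leq2$. Cores exist and have at least two vertices.

\begin{lemma}\label{lem:core}
Let $K$ be a core of a reduced multigraph $H$.
\begin{enumerate}
\item[(i)] If a long edge lies in $K$ and $U$ is its middle vertex, then $\df(H-U)\leq\df(H)+2$. If moreover $s(H)\geq1$, then $\df(H-U)\leq\max\{0,2-s(H)\}$.
\item[(ii)] Otherwise $H[K]$ has at least $(3|K|-d(K))/2$ edges. Either some edge $f$ satisfies $\df(H-f)\leq\df(H)$, or $H[K]$ is a path with doubled edges whose ends have degree three, and whose inner vertices have degree four, in $H$.
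\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Split $K$ into $m\geq2$ pieces, joined by $e$ edges of $H^\circ$. Every piece has $d\geq3$, so
\begin{equation}\label{eq:core}
2e\geq3m-d(K)\geq3m-2.
\end{equation}
If $2e=3m-2$, then $d(K)=2$ and every piece has $d=3$. In that case the two edges leaving $K$ start in different pieces. Indeed, if both started in $X$, we would have $d(K\setminus X)=1$.

(i) Give the long edges weight $4$ and the other edges weight $5$. The \emph{value} of a partition $P$ of $H^\circ$ is its crossing weight minus $6(|P|-1)$. This is the minimum of $\sigma_H$ over all extensions of $P$ to $H$: it is best to make the middle vertex of a crossing long edge a singleton, and to put every other middle vertex with its neighbors. The same applies to $H-U$ and $H^\circ-f$, where $f$ is the long edge through $U$.

Let $m$ parts of $P$ meet $K$. In $H^\circ[K]-f$, the value of $P|_K$ is zero if $m=1$. Otherwise it is at least $4(e-1)-6(m-1)\geq-2$, by \eqref{eq:core}. The value of $P\vee K$ is at least $-\df(H)$, and at least $s(H)$ if it has two or more parts. Property 2) holds with weights and gives both claims, except when $s(H)\geq1$, $|P\vee K|=1$ and $2e=3m-2$. In that case, $2$-edge-connectivity gives a path that leaves $K$ by one outgoing edge and returns by the other. Its ends are in different parts, so it contains a crossing edge not yet counted. The value of $P$ is then at least $-2+4>0$.

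(ii) The edge count follows from the degrees. Suppose that an edge $f$ of $H[K]$ lies in no two-edge cut of $H[K]$. By \eqref{eq:core}, $H[K]-f$ is $2$-edge-connected, and $5(e-1)\geq6(m-1)$ for $m\geq3$. So $\df(H[K]-f)=0$, and properties 1) and 2) give $\df(H-f)\leq\df(H)$.

Otherwise every edge lies in a two-edge cut. By the equality case of \eqref{eq:core}, all these cuts separate the vertices $x,y$ at which the two outgoing edges start. Take two edge-disjoint $x$--$y$ paths in $H[K]$. Each two-edge cut has exactly one edge from each path, so the paths cover all edges. Every vertex other than $x,y$ has degree at least three, and therefore lies on both. The cut through the $t$th edge of the first path separates its first $t$ vertices from the rest. The second path crosses each of these cuts once, so it visits the vertices in the same order.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

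We can now state the codimension formula. We write $s=s(\G)$ and $\kappa=\kappa(\G)$.

\begin{theorem}\label{th:main}
Let $\G$ be undirected. If $s<0$, then $\Sigma_\G=\mathcal{C}_N$. If $s\geq0$ and some block of $\G$ is a four-cycle, then $\codim\Sigma_\G=1$. In all other cases,
\[
\codim\Sigma_\G=\min\{s+1,\ 2\kappa-4\}.
\]
\end{theorem}

Section~\ref{sec:high} treats $\kappa\geq5$ by a direct argument. Section~\ref{sec:low} proves the lower bounds for smaller $\kappa$, and Section~\ref{sec:proof} constructs matching real singularities and completes the proof.

\subsection{Graphs With Large Cuts}\label{sec:high}

In this range the measurements need not be mutual.

\begin{theorem}\label{th:dir}
If $\G$ is a directed graph with $\kappa\geq5$, then $\codim\Sigma_\G=2\kappa-4$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:up}, it suffices to show that $c(p)\geq2\kappa-4$ for $p\in\Sigma_\G$. Take a nonconstant solution of \eqref{eq:pin} and normalize it as above. Let $T^1,\dots,T^m$ be its distinct values, taken on the sets $S_1,\dots,S_m$, and put $B_k\coloneqq\partial S_k$. Then $|B_k|\geq\kappa$, and $T^k-T^l$ vanishes on $B_k\cap B_l$. Each of the $n$ points of $\bigcup_kB_k$ lies in at least two of the sets. If some $B_k$ is collinear we are done, so assume that none is.

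Since $\kappa>0$, we can order the sets so that each $B_k$ with $k\geq2$ meets an earlier one. Call a point of $B_k$ \emph{old} if it lies in at least two earlier sets, and let $r_k$ count the other points of $B_k$. Then
\[
\textstyle\sum_kr_k=2n,\qquad r_1,r_2\geq\kappa.
\]
At step $k$, adjoin $T^k$ to our field, and then the points whose second set is $B_k$. Each such point lies on a known axis, and adds at most $1$ to the transcendence degree.

Let $\tau_k$ be the amount added by $T^k$. Then $\tau_1\leq6$. For $k\geq2$ we have $\tau_k\leq5$, because $(T^k-T^l)\wedge(T^k-T^l)=0$ for some $l<k$. We claim that also $\tau_k\leq r_k$ for $k\geq2$. The old points, and the velocities of $T^k$ at them, are already known. With no old point, $r_k\geq5$. With one, $\tau_k\leq3$ and $r_k\geq4$. With two or more collinear old points, $\tau_k\leq1$, and $r_k\geq1$ because $B_k$ is not collinear. Otherwise $\tau_k=0$.

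The total transcendence degree is therefore at most
\[
\textstyle n+6+5+\sum_{k\geq3}r_k\leq3n+11-2\kappa.
\]
By normalization it is at least $3n-c(p)+7$, and the result follows.
\end{IEEEproof}

\subsection{Singularities of Small Codimension}\label{sec:low}

The other lower bounds rest on the following estimate, which needs no general position assumption.

\begin{proposition}\label{prop:ex}
Every moving linkage satisfies $\eps(H)\leq\df(H)$.
\end{proposition}
\begin{IEEEproof}
We use induction on the number of bodies plus hinges. The claim is clear for one body. Otherwise it suffices to find a reduction whose gain is at least the change in $\df$. We use the first of the following that applies, with gains given by Lemmas~\ref{lem:one} and~\ref{lem:chain}.

Deleting a body of degree $0$ or $1$ lowers $\df$ by at least $6$ or $1$, as required. Deleting a body of degree two with only one neighbor, or a chain with $A=B$, has nonnegative gain and gives a quotient. Any remaining straight atom can be shortcut, with gain at least $1$.

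A remaining chain has $A\neq B$. In case (a) we delete it and use \eqref{eq:chain}. Otherwise we shortcut it if $W\in\R L$, and shorten it if not.

We are left with a reduced $H$, and apply Lemma~\ref{lem:core}. In case (i), deleting $U$ gains at least $2$. In case (ii) we delete the hinge $f$, if there is one.

Suppose finally that $H[K]$ is a doubled path. One of its first two bodies uses different joints $j,k$ for the two hinges between them. Either one of $j,k$ lies on no other hinge, or this body is an inner vertex and each of $j,k$ lies on exactly one hinge to the next body. In both cases one of $j,k$ lies on at most two hinges, each parallel to a hinge that avoids it. Delete this joint and its hinges. The joint lies on a known axis, so the gain is at least $2$. By property 3), $\df$ rises by at most $2$.
\end{IEEEproof}

\begin{corollary}\label{cor:rank}
The motions of any linkage form a space of dimension at most $6+\df(H)+c(H)$. In particular, if $s(H)\geq0$ and the joints are generic, every motion is constant.
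\end{corollary}
\begin{IEEEproof}
Choose a motion $T$ with $\td(T|p)$ equal to this dimension, merge bodies with equal twists, and apply Proposition~\ref{prop:ex}.
\end{IEEEproof}

The case $c(H)=0$ recovers the three-dimensional molecular theorem \cite{kt}. We show next that dense linkages move only at rather special positions.

\begin{lemma}\label{lem:dense}
If a moving linkage has $m$ bodies, more than $\frac32(m-1)$ hinges, and no parallel hinges, then $c(H)\geq4$.
\end{lemma}
\begin{IEEEproof}
Suppose that $c(H)\leq3$, normalize, and pass to a minimal sublinkage with these properties. Then $m\geq4$, and every proper subgraph on $k$ vertices has at most $\frac32(k-1)$ edges. It follows that the degree sum is $3m-2$ or $3m-1$, and that all degrees are at least two. Choose a body $U$ of degree two, straight if possible.

The linkage $F\coloneqq H-U$ has exactly $\frac32(m-2)$ hinges. So its degrees are at least two and sum to $3(m-1)-3$, and at least three of its bodies have degree two. Let $V$ be one of them. A partition of $F-V$ into $k\geq2$ parts has at least $\frac32(k-1)-\frac12$ crossing edges, and hence $\sigma\geq-1$. Proposition~\ref{prop:ex} gives $\eps(F-V)\leq1$.

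If $U$ is straight, then $c(F)\leq1$, so $V$ is not straight. Lemma~\ref{lem:one} gives $\eps(F)\leq-1$, contrary to \eqref{eq:norm}. Otherwise choose $V$ not adjacent to $U$. It has degree two in $H$, so it is not straight either. Then $\eps(H)\leq1-2-2$, again contrary to \eqref{eq:norm}.
\end{IEEEproof}

\begin{proposition}\label{prop:one}
Let $H$ be a moving linkage with at least two bodies, no cut vertex, $s(H)\geq1$, and $c(H)\leq1$. Then $H$ is a four-cycle of atoms.
\end{proposition}
\begin{IEEEproof}
We use induction on the number of bodies, and normalize so that $\eps(H)\geq0$. No three joints are collinear, so there are no parallel hinges and no straight atoms.

Suppose that $H$ is reduced. In case (i) of Lemma~\ref{lem:core}, Proposition~\ref{prop:ex} and Lemma~\ref{lem:one} give $\eps(H)\leq1-2$. In case (ii), Lemma~\ref{lem:dense} gives $c(H)\geq4$. Both are impossible, so $H$ has a chain. Case (a) of Lemma~\ref{lem:chain} cannot hold for it, since \eqref{eq:chain} would give $\eps(H)\leq2-3$.

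If $A=B$, then $H$ is a triangle and $W=0$. If one of its bodies were an atom, wedging \eqref{eq:W} with its joint would put that joint on the opposite hinge. So all three are split and (a) holds. Hence $A\neq B$.

\emph{Case $W\in\R L$.} The shortcut $H'$ satisfies $0\leq\eps(H)\leq\df(H')-g$ and $\df(H')\leq1$. So we are in case (d) and $\df(H')=1$. In particular $A,B$ were already adjacent. Their hinge lies on the line $ab$, so it is $ab$.

Take a partition of $H'$ with $\sigma=-1$. Partitions that keep $A,B$ together extend to $H$ with the same $\sigma$, so ours separates them. Merging their parts gives $\sigma\leq0$, and therefore leaves a single part. Thus there are two parts, joined only by $ab$. Since $H$ has no cut vertex, they are $\{A\}$ and $\{B\}$, and $H$ is a four-cycle of atoms.

\emph{Case $W\notin\R L$.} We derive a contradiction. Let $(p^0,T^0)$ be the data of $H_0\coloneqq H-U-V$. Since $0=W\wedge L=\mu\,u'\wedge v\wedge L$, the joints $a,b,u',v$ are coplanar. Hence $p^0$ is generic, and $\eps(H_0)\geq2$ means that $\td(T^0|p^0)\geq8$. The graph $H_0/\{A,B\}$ is a quotient of $H$, so by Corollary~\ref{cor:rank} a motion of $H_0$ is determined by its twists at $A$ and $B$. It follows that $\td(W|p^0)\geq2$.

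Shorten the chain, with new joint $y$. If $\td(y|p^0)\leq1$, then $y$ lies on an algebraic curve defined over $\mathbb{Q}(p^0)$. As $y$ is transcendental over the data, the axis of $W$ is a component of that curve, which forces $\td(W|p^0)\leq1$. So $\td(y|p^0)\geq2$, and the shortened linkage has $c\leq1$. By induction it is a four-cycle of atoms.

A six-cycle has $s=0$, so $H$ is a five-cycle and $\alpha\beta\neq0$. Thus $W$ vanishes at neither $a$ nor $b$, and we are in case (c). Now $H_0$ is a path with hinges $az,zb$, so the axis of $W$ passes through $z$. By (c), the five joints $a,b,z,u,v$ are coplanar, and $c(H)\geq2$.
\end{IEEEproof}

\begin{proposition}\label{prop:four}
Let $H$ be a moving linkage with at least two bodies and $s(H)\geq1$, in which every two-edge cut has four distinct joints. Then $c(H)\geq\min\{s(H)+1,4\}$.
\end{proposition}
\begin{IEEEproof}
Suppose that $c\coloneqq c(H)\leq\min\{s(H),3\}$, and normalize, so that $\eps(H)>-c$. Two different collinear triples would give $c\geq4$. So no four joints are collinear, and there is at most one pair of parallel hinges. By hypothesis, every body of degree two is then split and has two distinct neighbors, and every chain has $a\neq b$.

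If there is a chain, it is in case (a). Proposition~\ref{prop:ex} and \eqref{eq:chain} give $\eps(H)\leq-\min\{s(H),3\}\leq-c$, a contradiction. So $H$ is reduced.

Either the whole vertex set of $H^\circ$ is a core, or some set with $d\leq2$ and its complement contain two disjoint cores. So we can choose a core $K$ that has $d(K)=0$ or spans no parallel hinges. In case (i) of Lemma~\ref{lem:core}, deleting $U$ gains $3$, and
\[
\eps(H)\leq\max\{0,2-s(H)\}-3\leq-c.
\]
In case (ii), delete one hinge of the parallel pair if it lies in $K$. At least $(3|K|-2)/2$ hinges remain in $K$, and Lemma~\ref{lem:dense} gives $c\geq4$. Both cases are contradictory.
\end{IEEEproof}

\subsection{The Codimension Formula}\label{sec:proof}

Over the reals, a count of equations does not guarantee a solution set of the expected dimension. We therefore construct one.

\begin{proposition}\label{prop:real}
Let $\G$ be undirected. If $s=0$, or if $s\in\{1,2\}$ and $\kappa\geq4$, then $\codim\Sigma_\G\leq s+1$.
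\end{proposition}
\begin{IEEEproof}
Place the agents generically. Take a partition into $m\geq2$ parts with $\sigma=s$, and let $H$ be the linkage whose bodies are the parts and whose hinges are the $e$ crossing edges. Then $5e=6(m-1)+s$ and $s(H)\geq0$. We move one or two joints so that $H$, and hence $\G$, acquires a nonconstant motion.

The graph $H$ has no parallel edges or triangles, since contracting one would give a partition with $\sigma\leq s-3<0$. It has a chain. Otherwise its $m_2$ vertices of degree two would give $e\geq2m_2$ and $2e\geq3m-m_2$, whence $5e\geq6m$.

\emph{Case $s=0$.} Let $U$ have degree two, with hinges $au,u'b$ to the nonadjacent bodies $A,B$. Let $\mathcal{W}$ be the space of values $T_A-T_B$ over the motions of $H-U$. By counting, these motions have dimension at least $4$ modulo constants. Corollary~\ref{cor:rank} for $H$ shows that those with $T_A=T_B$ are constant, and that $a\wedge u$, $u'\wedge b$ are independent modulo $\mathcal{W}$. So $\mathcal{W}$ is the kernel of a linear map $\phi$ onto $\R^2$, and
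\[
\Delta(u,u')\coloneqq\det[\phi(a\wedge u),\ \phi(u'\wedge b)]
\]
is a nonzero polynomial in the one or two joints of $U$. Its zeros give nonconstant motions. Corollary~\ref{cor:rank} for $H-U+ab$ shows that $\phi(L)\neq0$, where $L=a\wedge b$.

Now $\Delta(u,u)$ vanishes at $u=a$ and at $u=b$. Its derivatives there in a direction $y$ are $\det[\phi(a\wedge y),\phi(L)]$ and $\det[\phi(L),\phi(y\wedge b)]$. If all of them vanished, both columns of $\Delta$ would always be multiples of $\phi(L)$, and $\Delta$ would be zero. So $\Delta$ has a real zero with nonzero gradient, and its zero set contains a real hypersurface. A generic point of this hypersurface gives $p\in\Sigma_\G$ with $c(p)\leq1$.

\emph{Case $s\in\{1,2\}$.} Since $\kappa\geq4$, the chain has two split bodies and $a\neq b$. Delete its middle hinge $u'v$, whose joints lie on no other hinge. Let $\mathcal{W}$ be the space of values $T_U-T_V$ over the motions of what remains. Counting and Corollary~\ref{cor:rank} give $\dim\mathcal{W}\geq5-s$.

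The space $\mathcal{W}$ contains $a\wedge u$ and $v'\wedge b$, whose wedge product is nonzero. Hence the real quadric $W\wedge W=0$ in $\mathbb{P}\mathcal{W}$ is smooth at $a\wedge u$, of dimension at least $3-s$. Placing $u',v$ on the axis of any nearby $W$ of this quadric gives a nonconstant motion. Such pairs form a subset of $\R^6$ of dimension at least $5-s$. A generic one gives $p\in\Sigma_\G$ with $c(p)\leq s+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
If $\sigma_\G(P)<0$ for some $P$, counting gives a nonconstant motion that is constant on the parts of $P$, at every configuration. So let $s\geq0$, which implies $\kappa\geq3$. Corollary~\ref{cor:rank} gives $\codim\Sigma_\G\geq1$.

Suppose that a block is a four-cycle. If its nodes are coplanar, its four hinges lie in a three-dimensional space of bivectors. A linear dependence among them gives a nonconstant motion of the block, which extends rigidly to the subgraphs attached at its nodes. So the codimension is one. From now on there is no such block.

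If $\kappa\geq5$, every cut has at least $\kappa/2$ edges. A partition into $m\geq2$ parts thus has
\[
\sigma+1\geq\tfrac54\kappa m-6m+7\geq\tfrac52\kappa-5\geq2\kappa-4,
\]
and Theorem~\ref{th:dir} gives the formula.

If $\kappa\in\{3,4\}$, the upper bound follows from \eqref{eq:up} and Proposition~\ref{prop:real}. For the lower bound we may assume that $s\geq1$. Given $p\in\Sigma_\G$, merge the agents with equal twists in a nonconstant motion. This gives a moving linkage $H$ with $c(H)=c(p)$ and $s(H)\geq s$. If $\kappa=4$, Proposition~\ref{prop:four} applies.

If $\kappa=3$, we must exclude $c(p)\leq1$. A block of $H$ is both a sublinkage and, as a graph, a quotient of $H$. By Proposition~\ref{prop:one} it would be a four-cycle of atoms, whose hinges form a four-cycle of $\G$. Deleting these four edges separates the four bodies from each other in $H$, and hence the four nodes in $\G$. The cycle would be a block of $\G$, a contradiction.
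\end{IEEEproof}

The formula settles when singularities can always be bypassed.

\begin{corollary}\label{cor:conn}
For an undirected graph, the set $\mathcal{C}_N\setminus\Sigma_\G$ of rigid configurations is nonempty and path-connected if and only if $s\geq1$ and no block is a four-cycle.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{th:main}, the condition is equivalent to $\codim\Sigma_\G\geq2$. Removing a closed semialgebraic set of such codimension leaves the manifold $\mathcal{C}_N$ connected. If the codimension is zero, no configuration is rigid.

If it is one, the Zariski closure of $\Sigma_\G$ has an irreducible component of dimension $3N-1$. An irreducible polynomial whose real zero set has codimension one changes sign \cite[Th.~4.5.1]{bcr}. As $\Sigma_\G$ is Zariski closed in $\mathcal{C}_N$, the polynomial defining this component vanishes at no rigid configuration. It takes both signs on the rigid configurations, since they are dense.
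\end{IEEEproof}

\section{Discussion}\label{sec:disc}

Firstly, the codimension measures how much a grasp may vary while \eqref{eq:vzd} stays valid. For a smooth $k$-parameter family of configurations with $k<\codim\Sigma_\G$, almost every constant offset in $\R^{3N}$ makes the whole family avoid $\Sigma_\G$. Indeed, the bad offsets are covered by smooth images of manifolds of dimension less than $3N$.

Secondly, the formula can be evaluated in polynomial time. The number $\kappa$ is the minimum cut of the hypergraph of closed neighborhoods. By the Tutte--Nash-Williams theorem \cite[Ch.~51]{schrijver}, $s\geq k\geq0$ holds if and only if five copies of $\G$ contain six edge-disjoint spanning trees after any $k$ edges are deleted. Only $k\leq3$ is needed.

Finally, the results are of first order and concern agents at distinct positions. They do not bound the conditioning of $\mathcal{R}_\G$ near $\Sigma_\G$. Graphs with one-way measurements are covered only when $\kappa\geq5$.

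\section{Examples}\label{sec:ex}

Cycles of length $3,4,5,6$ have codimension $2,1,2,1$. So five agents in a ring can move between any two rigid configurations without losing rigidity, while four or six cannot.

Join $r\geq3$ copies of $\mathcal{K}_4$ in a ring by $r$ disjoint edges. Then $\kappa=4$ and $s=6-r$. The codimension is $4,3,2,1$ for $r=3,4,5,6$, and every configuration is singular for $r\geq7$. In particular, the hypothesis $\kappa\geq5$ of Theorem~\ref{th:dir} cannot be weakened to $\kappa\geq4$.

Let $\G$ be $\delta$-connected with minimum degree $\delta\geq3$. The endpoints of a cut either exhaust $\mathcal{N}$ or contain a separator on one side of the cut, so $\kappa=\delta+1$. Also $\sigma\geq\frac{15}2m-6(m-1)\geq9$ for $m\geq2$ parts. The codimension is therefore $2\delta-2$, which by \eqref{eq:up} is the largest possible for this minimum degree. Thus a $3$-connected cubic graph attains codimension four with $3N/2$ edges, and the complete graph attains $2N-4$.

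\section{Conclusion and Future Work}\label{sec:end}

For agents at distinct positions, we determined the codimension of the singular set of every undirected D\&B framework, and of every directed one with $\kappa\geq5$. This shows how reliably a sparse graph can replace the complete graph in the description of internal forces. Natural next steps are directed graphs with small cuts, and estimates of the least nontrivial singular value of the rigidity matrix near the singular set.

\end{document}
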